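# Counting Colliders: Exact Rates for Multi-task Causal Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task causal Gaussian process (DAG-GP) writes every intervention function of a causal graph as an integral of one base function. We determine how many experiments this structure saves. We assume that the integrating measures are known, that the covariates are bounded and have smooth structural equations, that the base function lies in a Matérn space of smoothness $\nu$, and that experiments record only the outcome. The graph, the hidden confounding among the covariates and the set of manipulable variables are arbitrary. Up to subpolynomial factors, the worst-case eigenvalue decay, information gain, minimax estimation error and minimax regret are those of a Matérn process in dimension

$$d=\max \frac{m}{1+\ell/(2\nu)} .$$

The maximum is over systems of $m$ disjoint routes that lead from an intervention set to the base variables and cross $\ell$ colliders in total. For each intervention set this is a minimum-cost flow problem. DAG-GP with variance-based sampling attains the rates. The dimension need not be an integer, and it can lie strictly between the directed minimum cut and the number of parents of the outcome. If experiments also record the base variables, the dimension for estimation drops to the minimum cut.

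## 1 Introduction

Experiments in agriculture, medicine and engineering are costly, and there are many more possible interventions than anyone can try. A causal graph helps because different interventions act through shared mechanisms. An investigator planning a study needs to know how large the resulting saving is.

Consider fertilisers $X_1,\dots,X_p$ and soil properties $Z_1,\dots,Z_{p-1}$. Together they determine the nutrient uptake $W$. The yield $Y$ depends on the uptake and on the soil:

$$X_1,\dots,X_p\;\to\; W\;\leftarrow\; Z_1,\dots,Z_{p-1},\qquad W,Z_1,\dots,Z_{p-1}\;\to\; Y. \tag{1}$$

Only the fertilisers can be set. One might expect a $p$-dimensional learning problem, since there are $p$ treatments and $Y$ has $p$ parents. One might also expect a one-dimensional problem, since every treatment acts through $W$. Under the assumptions of Section 2, both guesses are wrong when $p\ge2$ and $\nu>1/2$. The worst-case dimension is $2\nu p/(2\nu+p-1)$. This paper finds the corresponding number for every graph.

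### 1.1 Motivation and contributions

Aglietti, Damoulas, Álvarez and González [1] introduced the DAG-GP model. It places a Gaussian process (GP) prior on a base function and passes it through an integral operator determined by the causal model. They showed empirically that this speeds up active learning and Bayesian optimization. They related the size of the problem to the number of parents of $Y$, the *causal intrinsic dimensionality* of [2], but gave no rates.

We keep their likelihood, use a Matérn base kernel, and assume smooth mechanisms and known integrating measures. Our contributions are the following.

- We find the worst-case eigenvalue exponent of the DAG-GP kernel on every graph. Each route from the treatments to the base variables adds one dimension, and each collider on a route adds half a derivative of smoothness.
- We deduce the minimax exponents for learning all intervention functions, for simple regret and for cumulative regret. DAG-GP attains them, and no adaptive method improves them.
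- We find the minimax estimation exponent when the base variables are recorded too. This identifies the cases in which an outcome-only likelihood costs a polynomial factor.

### 1.2 Related work

For a Matérn function on a cube, optimal rates follow from information-gain bounds [3, 4], variance-based designs [5, 6] and the lower bounds of [7]. GP optimization with random inputs uses the same kind of integrated kernel as DAG-GP [8]. We use the algorithms of [5, 6]. The new task is to compute the spectrum of the kernel from the graph.

Causal bandits with known laws for the parents of the reward were studied for finite variables in [9, 10]. For continuous variables, Sussex et al. [11] and Yan et al. [12] observe every node and bound regret through the complexity of the individual mechanisms. Javidian [13] bounds the rank and information gain of a cross-intervention kernel in identifiable linear Gaussian models. A recent survey lists tighter guarantees among the open problems of the area [14]. We know of no earlier matching nonparametric rates for each graph.

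The network with two copies of each variable comes from the trek separation theorem of Sullivant, Talaska and Draisma [15], which computes ranks of covariance submatrices in linear models. We add priced collider arcs and obtain singular values of nonlinear models. The gain of half a derivative per integrated variable is classical for generalized Radon transforms [16], and our lower bound realizes such a transform inside the graph. Our upper bound turns the dual of the flow problem into a product of Hilbert–Schmidt operators.

## 2 Background and problem setup

Let $\mathcal G$ be a directed acyclic graph on observed covariates $\mathbf V$ and hidden variables $\mathbf U$. The hidden variables are roots with arbitrary state spaces. A model gives each $v\in\mathbf V$ an equation

$$v=F_v(\text{observed parents};\ \text{hidden parents},\ \varepsilon_v).$$

The hidden variables and the noises $\varepsilon_v$ are mutually independent, and their laws are arbitrary.

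Fix numbers $\Gamma_1,\Gamma_2,\ldots\ge1$. The class $\mathfrak M$ consists of the models in which, for all values of its hidden parents and noise, each $F_v$ has the following properties:

- it is a smooth function of its real-valued observed parents;
- its partial derivatives of order $r\ge1$ are bounded by $\Gamma_r$;
- it maps inputs in $[-1,1]$ into $[-1,1]$.

### 2.1 Problem setup

Let $\mathbf X\subseteq\mathbf V$ be the manipulable variables and $\mathbf B\subseteq\mathbf V$ the *base set*. We assume that some member of $\mathbf X$ is an ancestor of $\mathbf B$, counting each variable as its own ancestor. An intervention is a pair $a=(\mathbf S,x)$ with $\mathbf S\subseteq\mathbf X$ and $x\in[-1,1]^{\mathbf S}$. Write $\mathcal A$ for the set of all interventions.

The *integrating measure* $\pi_a$ is the law of $\mathbf B$ under $\mathrm{do}(\mathbf S=x)$. The intervention functions are given by the *causal operator* $L$:

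$$t(a)=\mathbb E[Y\mid \mathrm{do}(\mathbf S=x)]=(Lf)(a)=\int f\,d\pi_a. \tag{2}$$

Equation (2) holds with $\mathbf B$ the observed parents of $Y$ if $Y$ has no hidden parents, or if they enter its equation additively. It is also the form taken by the operator of [1] when no variable confounded with $Y$ is intervened on.

Let $\kappa$ be a Matérn kernel on $\mathbb R^{\mathbf B}$ with smoothness $\nu>0$ and unit variance. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+|\mathbf B|/2}$, with an equivalent norm. The *base function* $f$ is unknown and satisfies $\|f\|_{\mathcal H}\le1$. The DAG-GP kernel is

$$K(a,a')=\iint\kappa(b,b')\,\pi_a(db)\,\pi_{a'}(db').$$

For a probability measure $\mu$ on $\mathcal A$, let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of $K$ on $L^2(\mu)$. They are the squared singular values of $L:\mathcal H\to L^2(\mu)$.

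The learner knows the measures $\pi_a$. It chooses $a_1,\dots,a_n$ adaptively and observes $y_i=t(a_i)+e_i$, with independent $e_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. It then reports an estimate $\hat t$ or a recommendation $\hat a$. For a given model, let $\mathrm{Err}_n$, $r_n$ and $R_n$ be the infimum over learners of the supremum over $f$ of, respectively,

$$\mathbb E\sup_{a}|\hat t(a)-t(a)|,\qquad \mathbb E\big[\max t-t(\hat a)\big],\qquad \mathbb E\sum_{i\le n}\big(\max t-t(a_i)\big).$$

The maximum information gain is $\gamma_n=\sup_{a_1,\dots,a_n}\frac12\log\det\big(I+\sigma^{-2}[K(a_i,a_j)]\big)$. Constants and $o(1)$ terms may depend on $\mathcal G$, $\kappa$, $\sigma$ and $(\Gamma_r)$.

## 3 Rates of transfer across intervention functions

The question of this section is: *how many independent directions of the base function can interventions see, and how strongly?* We first describe the spectrum of $K$ (§3.1) and then derive the learning rates (§3.2). The proofs are in the appendix.

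### 3.1 Characterization of the spectrum

For $\mathbf S\subseteq\mathbf X$, form $\mathcal G_{\mathbf S}$ by deleting all edges into $\mathbf S$ and then keeping only the ancestors of $\mathbf B$.

**Definition 3.1.** The *network* of $\mathbf S$ has a vertex $v^\downarrow$ for every variable of $\mathcal G_{\mathbf S}$, and a vertex $v^\uparrow$ for every such variable outside $\mathbf S$. It has the following arcs whenever both endpoints exist:

- $v^\downarrow\to w^\downarrow$ and $w^\uparrow\to v^\uparrow$ for each edge $v\to w$, at cost $0$;
- a *fork* $v^\uparrow\to v^\downarrow$, at cost $0$;
- a *collider* $v^\downarrow\to v'^\uparrow$, at cost $1$, whenever $v$ and $v'$ (possibly equal) have a common child in $\mathcal G_{\mathbf S}$.

A *route* is a directed path from some $s^\downarrow$ with $s\in\mathbf S$ to some $b^\downarrow$ with $b\in\mathbf B$. It may be a single vertex. Routes are *disjoint* if they share no copy of an observed variable. Let $\ell_{\mathbf S}(m)$ be the least total cost of $m$ disjoint routes, or $\infty$ if there is no such system. Define

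$$\alpha_{\mathbf S}=\min_{m\ge1}\frac{2\nu+\ell_{\mathbf S}(m)}{m},\qquad d=\frac{2\nu}{\min_{\mathbf S}\alpha_{\mathbf S}}=\max_{\mathbf S,\,m}\ \frac{m}{1+\ell_{\mathbf S}(m)/(2\nu)} .$$

For each $\mathbf S$, a minimum-cost flow algorithm computes $\alpha_{\mathbf S}$ in polynomial time.

**Theorem 3.1. Eigenvalue decay.** *For every $\eta>0$ there is a constant $C$ such that the following holds for all models in $\mathfrak M$ and all $N\ge1$. If $\alpha_{\mathbf S}<\infty$ and $\mu$ is supported on interventions on $\mathbf S$, then*

$$\lambda_N(\mu)\le C N^{-1-\alpha_{\mathbf S}+\eta}.$$

*For every probability measure $\mu$ on $\mathcal A$, we have $\lambda_N(\mu)\le CN^{-1-2\nu/d+\eta}$.*

The bound is uniform in $\mu$, so it applies to any design. It needs no densities and no overlap between the measures $\pi_a$.

**Theorem 3.2. Attainment.** *Let $m\ge1$ and $\ell=\ell_{\mathbf S}(m)<\infty$. There are a model in $\mathfrak M$, a probability measure $\mu$ on interventions on $\mathbf S$, and a constant $c>0$ such that*

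$$\lambda_N(\mu)\ge c\,N^{-1-(2\nu+\ell)/m}(\log N)^{-4\ell}\qquad\text{for all }N\ge2.$$

*If $\ell=0$, the covariates in this model are deterministic.*

Let $d_0$ be the largest number of vertex-disjoint directed paths from $\mathbf X$ to $\mathbf B$. By Menger's theorem, this is the size of a minimum vertex cut.

**Corollary 3.1. Range of the dimension.**

$$d_0\le d\le\min\big\{|\mathbf X|,\ |\mathbf B|,\ \max(d_0,2\nu)\big\}.$$

If all base variables are manipulable, then $d=|\mathbf B|$, in agreement with [1, 2]. In general, $d$ stays bounded as treatments and parents are added, provided that the cut stays bounded.

### 3.2 Consequences for the DAG-GP model

**Theorem 3.3. Minimax rates.** *Uniformly over $\mathfrak M$,*

$$\gamma_n\le n^{\frac{d}{2\nu+d}+o(1)},\qquad \mathrm{Err}_n,\ r_n\le n^{-\frac{\nu}{2\nu+d}+o(1)},\qquad R_n\le n^{\frac{\nu+d}{2\nu+d}+o(1)} .$$

*There is a model in $\mathfrak M$, not depending on $n$, for which all four bounds are equalities. The bounds on $\mathrm{Err}_n$ and $r_n$ are attained by the DAG-GP posterior mean, with experiments chosen by largest posterior variance on a grid. The bound on $R_n$ is attained by running that procedure in batches with elimination.*

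Exact knowledge of the integrating measures can be relaxed. The proof shows that the upper bounds persist if DAG-GP uses a fitted model in $\mathfrak M$ whose measures are within $n^{-1/2}$ of the true ones, uniformly in $a$, in the maximum mean discrepancy of $\kappa$.

The DAG-GP likelihood ignores the values that the base variables take during an experiment. The next result measures what this loses.

**Theorem 3.4. Recording the base variables.** *Suppose instead that experiment $a_i$ reveals $b_i\sim\pi_{a_i}$ and $y_i=f(b_i)+e_i$. Then*

$$\sup_{\mathfrak M}\mathrm{Err}_n=n^{-\frac{\nu}{2\nu+d_0}+o(1)}.$$

*Hence recording $\mathbf B$ improves the worst-case estimation exponent exactly when $d>d_0$.*

## 4 The regimes at a glance

Return to graph (1), with $\mathbf B=\{W,Z_1,\dots,Z_{p-1}\}$. One route can use $W^\downarrow$ at no cost. Every other route needs a collider, and

$$X_i^\downarrow\to Z_j^\uparrow\to Z_j^\downarrow$$

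needs exactly one. So $m\le p$ routes cost $m-1$. This gives $d=1$ for $\nu\le1/2$, and $d=2\nu p/(2\nu+p-1)$ otherwise.

In dimension $d$, uniform accuracy $\epsilon$ takes $\epsilon^{-2-d/\nu+o(1)}$ experiments. For $\nu=5/2$ and $p=8$ we obtain:

| Problem | Dimension | Experiments |
|---|---|---|
| A Matérn function of all eight parents | $8$ | $\epsilon^{-26/5}$ |
| All intervention functions, outcome only | $10/3$ | $\epsilon^{-10/3}$ |
| All intervention functions, $\mathbf B$ recorded | $1$ | $\epsilon^{-12/5}$ |

For every $p$, the middle exponent stays below $4$.

To see where the fraction comes from, take $W$ proportional to $X_p+\sum_jX_jZ_j$. An experiment then averages $f$ over a hyperplane, and the treatments control its position and slope. The causal operator is a Radon transform. It sees all $p$ dimensions of $f$, but it smooths $f$ by $(p-1)/2$ derivatives. Theorem 3.1 says that no other smooth mechanisms, and no noise laws, give a slower polynomial decay.

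## 5 Conclusions

With smooth mechanisms, known integrating measures and a Matérn base function, minimum-cost flows determine the worst-case rate of transfer on every causal graph, and DAG-GP attains that rate.

The results concern exponents for a fixed graph, and the constants may grow quickly with its size. Particular models can be easier than the worst case, whose noise densities in our construction are continuous but rough. Two problems remain open: the rates when the integrating measures must be learned from the same experiments, and the rates when confounding of the outcome invalidates (2).

## A Proofs of theorems

Write $s_N(A)$ for the $N$th singular value of an operator. We use three standard facts:

- Hölder's inequality for Schatten norms gives $s_N(A_0\cdots A_k)\le N^{-(k+1)/2}\prod_i\|A_i\|_{\mathrm{HS}}$.
- $s_N(A+A')\le s_N(A)+\|A'\|$.
- Ky Fan's inequality gives $s_{JN}(A_1+\dots+A_J)\le\sum_i s_N(A_i)$.

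### A.1 Proof of Theorem 3.1

Fix $\mathbf S$ with $\alpha=\alpha_{\mathbf S}<\infty$, let $x\sim\mu$, and work in $\mathcal G_{\mathbf S}$. We place the variables on a line and factor the causal operator along it.

**Step 1: positions from flow duality.** For real $s\ge0$, put

$$P(s)=\max_{m\ge0}\big(sm-\ell_{\mathbf S}(m)\big),\qquad \ell_{\mathbf S}(0)=0.$$

A minimum-cost flow problem with integer data has integer primal and dual optima [17]. Hence $\ell_{\mathbf S}$ is convex with integer increments on its finite range, and $P$ is affine between consecutive integers. The definition of $\alpha$ gives $P(\alpha)\le2\nu$.

Fix an integer $k\ge0$. Split each vertex of the network into an entrance and an exit. Join them by an arc of capacity $1$ for an observed variable and $\infty$ for a hidden one. The dual of the program defining $P(k)$ gives integers $\mathrm{in}(\cdot)$ and $\mathrm{out}(\cdot)$ such that:

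- $\mathrm{in}(\text{head})\le\mathrm{out}(\text{tail})+\text{cost}$ for every arc;
- $\mathrm{in}(s^\downarrow)\le0$ for $s\in\mathbf S$, and $\mathrm{out}(b^\downarrow)\ge k$ for $b\in\mathbf B$;
- $\mathrm{out}\le\mathrm{in}$ on copies of hidden variables;
- $\sum(\mathrm{out}-\mathrm{in})_+\le P(k)$.

Truncate all these integers to $[0,k]$, and then replace $\mathrm{out}$ by $\max(\mathrm{in},\mathrm{out})$. The four properties are preserved. For $s\in\mathbf S$, set $\mathrm{in}(s^\uparrow)=\mathrm{out}(s^\uparrow)=0$.

Give each variable $w$ the position

$$p_w=\max\Big\{\mathrm{in}(w^\downarrow),\ \max_{v\to w}\mathrm{in}(v^\uparrow)-\tfrac12\Big\}\in\tfrac12\mathbb Z\cap[0,k].$$

Variables in $\mathbf S$ have position $0$. The forks and upward arcs give

$$\mathrm{in}(w^\downarrow)\le p_w\le\mathrm{out}(w^\uparrow). \tag{3}$$

The downward arcs and colliders give, for each edge $v\to w$,

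$$\mathrm{in}(v^\uparrow)-\tfrac12\le p_w\le\mathrm{out}(v^\downarrow)+\tfrac12. \tag{4}$$

Call the integers $0,\dots,k$ *levels*, and the half-integers between them *gaps*.

**Step 2: a system with independent levels.** For each variable $v$, introduce a new real variable, called a *relay* of $v$, at every level $i$ satisfying

$$p_v<i\le\mathrm{out}(v^\downarrow)\qquad\text{or}\qquad \mathrm{in}(v^\uparrow)\le i<p_v.$$

By (3), there are at most $P(k)$ relays in total, and hidden variables have none.

Compute each variable $w$ from its structural equation, reading each parent $v$ as follows.

- If $(p_v,p_w]$ contains a level, read the relay of $v$ at $\lfloor p_w\rfloor$.
- If $[p_w,p_v)$ contains a level, read the relay of $v$ at $\lceil p_w\rceil$.
- Otherwise read $v$ itself.

These relays exist by (4). In the last case, either $p_v=p_w$, or $p_w$ is a gap and $p_v$ an adjacent level. Read the base variables in the same way from position $k$, which is possible because $\mathrm{out}(b^\downarrow)=k$. Call the resulting vector $\tilde{\mathbf B}$.

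Make the relays independent and uniform on $[-2,2]$. Let $\omega_i$ collect the relays at level $i$ and the hidden variables and noises belonging to position $i$. Include $x$ in $\omega_0$. Then $\omega_0,\dots,\omega_k$ are independent. By induction along the graph:

- a variable at level $i$ is a function of $\omega_i$;
- a variable in gap $i-\frac12$ is a function of $\omega_{i-1}$, $\omega_i$ and the noises of that gap;
- $\tilde{\mathbf B}$ is a function of $\omega_k$.

Each relay $g$ of $v$ has a *predecessor* $g^-$. This is the next relay of $v$ lying between $g$ and $p_v$, or $v$ itself if there is none. Assign $g$ to the gap adjacent to it on the side of $p_v$. Let $n_i$ be the number of relays assigned to gap $i-\frac12$, so that $\sum_i n_i\le P(k)$.

Fix an integer $r\ge1$ and a bounded function $\varphi$, supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,r-1$. For $0<h<1$, define

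$$T_i(\omega_{i-1},\omega_i)=\mathbb E\Big[\prod_{g\text{ assigned to }i-1/2}\frac4h\,\varphi\Big(\frac{g-g^-}{h}\Big)\ \Big|\ \omega_{i-1},\omega_i\Big].$$

Clearly $|T_i|\le Ch^{-n_i}$. Among the relays assigned to this gap, the predecessor of a relay of $v$ depends only on relays of strict ancestors of $v$. Integrating the relays out in reverse topological order therefore gives $\mathbb E|T_i|\le\|\varphi\|_1^{n_i}$. As an integral operator from $L^2(\omega_i)$ to $L^2(\omega_{i-1})$, the kernel $T_i$ thus satisfies

$$\|T_i\|_{\mathrm{HS}}^2=\mathbb E\,T_i^2\le Ch^{-n_i}. \tag{5}$$

**Step 3: one frequency band.** Let $\Pi_0$ be the Fourier projection onto frequencies of modulus at most $1$. For $j\ge1$, let $\Pi_j$ be the projection onto moduli in $(2^{j-1},2^j]$. By Cauchy–Schwarz, for every multi-index $\beta$,

$$\|\partial^\beta\Pi_jf\|_\infty\le C_\beta\,2^{j(|\beta|-\nu)}\|f\|_{\mathcal H}. \tag{6}$$

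Define $A_j:\mathcal H\to L^2(\omega_k)$ by $A_jf=(\Pi_jf)(\tilde{\mathbf B})$. Its squared Hilbert–Schmidt norm is the mean squared norm of the functional $f\mapsto(\Pi_jf)(\tilde{\mathbf B})$. By (6), $\|A_j\|_{\mathrm{HS}}\le C2^{-j\nu}$.

Put $\tilde L_jf=\mathbb E[T_1\cdots T_kA_jf\mid x]$. Conditional expectation is a contraction, so (5) gives

$$s_N(\tilde L_j)\le C\,2^{-j\nu}\,h^{-P(k)/2}\,N^{-(k+1)/2}. \tag{7}$$

We compare $\tilde L_j$ with $L\Pi_j$. For a vector $\delta=(\delta_g)$, let $\mathbf B^\delta$ be the value of $\tilde{\mathbf B}$ when the relays are set recursively to $g=g^-+\delta_g$. Then $\mathbf B^0$ is the true base vector. By the chain rule, the derivatives in $\delta$ of all variables and relays are bounded, uniformly in $x$, in the exogenous variables and over $\mathfrak M$. In particular, if $h$ is small and all $|\delta_g|\le h$, every relay lies in $[-2,2]$.

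The triangular substitution $g=g^-+hz_g$ now gives

$$\tilde L_jf(x)=\int \mathbb E\big[(\Pi_jf)(\mathbf B^{hz})\mid x\big]\prod_g\varphi(z_g)\,dz .$$

Expand in $z$ to order $r-1$. The constant term gives $L\Pi_jf(x)$, and the other polynomial terms integrate to zero. Bounding the remainder by (6) yields

$$\|\tilde L_j-L\Pi_j\|\le C(2^jh)^r. \tag{8}$$

**Step 4: summing the bands.** Fix $\eta'>0$ and choose $r$ with $r\eta'\ge(1+\alpha)/2$. For large $N$, take $h=2^{-j}N^{-\eta'}$. Apply (7) and (8) with $k=\lfloor\alpha\rfloor$ and with $k=\lfloor\alpha\rfloor+1$.

The smaller of the two bounds (7) is at most their geometric mean, weighted so that $k$ averages to $\alpha$. Since $P$ is affine between these two integers,

$$s_N(L\Pi_j)\le C2^{-j\nu}h^{-P(\alpha)/2}N^{-(1+\alpha)/2}+CN^{-r\eta'}\le CN^{\nu\eta'-(1+\alpha)/2}.$$

The last step uses $P(\alpha)\le2\nu$, and the constant does not depend on $j$.

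By (6), $\|\sum_{j\ge J}L\Pi_j\|\le C2^{-J\nu}$, which is at most $N^{-(1+\alpha)/2}$ for some $J=O(\log N)$. Ky Fan's inequality gives

$$s_{JN}(L)\le CJN^{\nu\eta'-(1+\alpha)/2}.$$

Squaring and taking $\eta'$ small proves the first claim. Small values of $N$ are covered by $\lambda_N\le1$.

For general $\mu$, write $L$ as the sum of its restrictions to the finitely many intervention sets, and apply Ky Fan's inequality again. If $\alpha_{\mathbf S}=\infty$, there is no directed path from $\mathbf S$ to $\mathbf B$, and that restriction has rank at most one. ∎

### A.2 Proof of Theorem 3.2

**Step 1: choosing the routes.** Among systems of $m$ disjoint routes of cost $\ell$, take one with the fewest arcs. Let $\mathbf S'\subseteq\mathbf S$ be its starting variables and $\mathbf Z\subseteq\mathbf B$ its end variables.

No copy of a variable $b\in\mathbf B\setminus\mathbf Z$ is used. Indeed, a route through $b^\downarrow$ could stop there, and a route through $b^\uparrow$ could finish with $b^\uparrow\to b^\downarrow$. Either change removes arcs without adding cost.

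Delete $\mathbf B\setminus\mathbf Z$ and $\mathbf S\setminus\mathbf S'$ from $\mathcal G_{\mathbf S}$. Call a remaining variable *live* if it is still an ancestor of $\mathbf Z$. For each used collider arc, fix a common child of its two variables and call it the *witness*.

We claim that all witnesses, and all variables with a used copy, are live. First consider a used vertex $v^\downarrow$, by reverse topological induction. The claim is clear if the route ends there or continues to a child. Suppose it continues along a collider with witness $w$. Take a directed path from $w$ to $\mathbf B$, stopped on first reaching $\mathbf B$. Some variable on this path has its downward copy used, since otherwise the route could follow the path and save a collider. The first such variable is live by induction, and the variables before it are in neither $\mathbf B$ nor $\mathbf S$. So $w$ and $v$ are live.

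A used vertex $v^\uparrow$ is entered from the upward copy of a child, or by a collider whose witness is a child. A second reverse induction shows that $v$ is live. This proves the claim.

Replace each hidden variable by a vector with one independent scalar coordinate for each route through it. Treat these coordinates as separate roots with the same children. The routes now share no vertices.

Let $\mathbf W$ be the set of live variables, let $\mathbf F$ be the set of those whose fork is used, and put $\mathbf I=\mathbf W\setminus(\mathbf S'\cup\mathbf F)$. Colliders and forks alternate along each route, and each route starts and ends at a downward copy. Hence $|\mathbf F|=\ell$.

**Step 2: the mechanisms.** Let $\varsigma(v)=2\sin(v/2)$, so that $\varsigma(0)=\varsigma''(0)=0$ and $\varsigma'(0)=1$. For $w\in\mathbf W\setminus\mathbf S'$, set

$$w=\sum_{v}\Lambda_{wv}\,\varsigma(v)+\frac12\sum_{v,v'}q^w_{vv'}\,\varsigma(v)\varsigma(v')+\mathbf 1\{w\in\mathbf F\}\,u_w .$$

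The sums run over live parents, each matrix $q^w$ is symmetric, and the $u_w$ are independent noises. All other structural functions are zero. If the coefficients and the supports of the noises are small, the model lies in $\mathfrak M$.

Consider interventions on $\mathbf S$ that set $\mathbf S'$ to $x\in\mathbb R^m$ and the other variables to $0$. Under them, $\mathbf B=(Z(x,u),0)$, where $Z$ takes values in $\mathbb R^m$. Let $\phi$ be the sum of the coordinates of $Z$.

Take $\Lambda_{wv}>0$ on all live edges, and let $\xi_w=\sum_{z\in\mathbf Z}[(I-\Lambda)^{-1}]_{zw}$. This is a sum over directed paths from $w$ to $\mathbf Z$, so $\xi_w>0$ for every live $w$. Let $J$ consist of the columns of $(I-\Lambda)^{-1}$ indexed by $\mathbf S'\cup\mathbf F$. At $(x,u)=0$, the matrix $J$ is the Jacobian of the live variables, and the chain rule gives

$$\partial_{u_w}\phi=\xi_w,\qquad \nabla^2\phi=J^\top QJ,\qquad Q=\sum_w\xi_w\,q^w.$$

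Because the witnesses are live, $Q$ can be any sufficiently small symmetric matrix supported on the pairs joined by used colliders.

**Lemma A.1.** *There are arbitrarily small coefficients, with $\Lambda$ positive on live edges, for which the matrix*

$$M=\begin{pmatrix}Z_x&Z_u\\ \phi_{ux}&\phi_{uu}\end{pmatrix}$$

*is nonsingular at the origin.*

*Proof.* Let $E$ consist of the rows of $\Lambda-I$ indexed by $\mathbf I$. Consider the symmetric matrix

$$\begin{pmatrix}Q&E^\top\\E&0\end{pmatrix},$$

with indices $v\in\mathbf W$ and $w^*$ for $w\in\mathbf I$. Delete the rows indexed by $\mathbf S'$ and the columns indexed by $\mathbf Z$. Call the resulting square matrix $H$.

*If $H$ is nonsingular, so is $M$.* Suppose $M\zeta=0$. Put $\dot v=J\zeta$ and $y=(I-\Lambda)^{-\top}Q\dot v$. The two block rows of $M$ say that $\dot v_{\mathbf Z}=0$ and $y_{\mathbf F}=0$. Also $E\dot v=0$. The rows of $\Lambda$ indexed by $\mathbf S'$ vanish, so $Q\dot v+E^\top y_{\mathbf I}$ vanishes outside $\mathbf S'$. Thus $(\dot v_{\mathbf W\setminus\mathbf Z},y_{\mathbf I})\in\ker H$. It follows that $\dot v=0$, and hence $\zeta=0$.

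*The polynomial $\det H$ in $(\Lambda,Q)$ is nonzero.* Replace each entry $E_{ww}=-1$ by its own indeterminate. This does not affect the claim, since rescaling row and column $w^*$ restores the entry. The nonzero entries of $H$ are now independent indeterminates indexed by unordered pairs of indices.

Associate with $v^\downarrow$ the column $v$ and the row $v^*$. Associate with $v^\uparrow$ the column $v^*$ and the row $v$. For each used arc other than a fork, match the column of its tail to the row of its head. The corresponding entry is some $\Lambda_{wv}$ or $Q_{vv'}$. For each unused vertex, match its column to its own row. Its variable lies in $\mathbf I$, and the entry is $E_{vv}$. The rows of starting vertices, the columns of end vertices, and the indices $v^*$ of forks are absent from $H$. So this is a perfect matching, and it gives a term of $\det H$.

The term does not cancel. Its monomial determines an undirected multigraph on the indices, whose components are paths and cycles. Each path runs from an index having only a column to an index having only a row, so its orientation is forced. Any other matching with the same monomial is therefore obtained by reversing cycles, which preserves the sign.

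Now choose small positive $\Lambda$ for which $\det H$ is a nonzero polynomial in $Q$, and then choose a small $Q$ where it does not vanish. ∎

**Step 3: the noise.** Choose $\tau$ so that $\phi_{uu}+\tau I$ is nonsingular at the origin, and so that $M$ stays nonsingular when $\tau I$ is added to its last block. Only finitely many values are excluded. Put

$$\psi_w(s)=-\xi_ws+\tfrac12\tau s^2,\qquad \Theta(x,u,\theta)=\theta\cdot Z(x,u)+\sum_{w\in\mathbf F}\psi_w(u_w).$$

At $(x,u,\theta)=(0,0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, the function $\Theta$ has a nondegenerate critical point in $u$. Let $u(x,\theta)$ be the nearby critical point and $\Psi(x,\theta)$ the critical value. Then $\Psi_\theta=Z(x,u(x,\theta))$, so

$$\Psi_{\theta x}=Z_x-Z_u\,\Theta_{uu}^{-1}\,\Theta_{ux}.$$

At $(0,\mathbf 1)$ this is a Schur complement of the modified matrix $M$. It is therefore nonsingular.

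Let $\chi\ge0$ be a smooth function with small support and $\chi(0)>0$. Give $u_w$ the density proportional to

$$\chi(s)\Big(2+\sum_{j\ge1}j^{-2}\cos\big(2^j\psi_w(s)\big)\Big).$$

Fix a large $j$, put $h=2^{-j}$, and let $t_\theta(x)=\mathbb E\exp(\mathrm i\,\theta\cdot Z(x,u)/h)$. Expand each density in the exponentials $e^{\mathrm i\varpi_w\psi_w}$, with $\varpi_w\in\{0,\pm2,\pm4,\dots\}$. The coefficients are summable.

Near $(0,0,\mathbf 1)$, both $\theta\cdot\partial_{u_w}Z$ and $-\psi_w'$ lie in $[0.9\,\xi_w,\,1.1\,\xi_w]$. Consider a term in which some $\varpi_w\ne2^j$. The $u_w$-derivative of its phase has modulus at least $c\max(2^j,|\varpi_w|)$, and the higher $u_w$-derivatives are at most $C\max(2^j,|\varpi_w|)$. By repeated integration by parts in $u_w$, these terms together are $O(h^r)$ for every $r$, as are their $x$-derivatives.

The remaining term is a constant times

$$j^{-2\ell}\int e^{\mathrm i\Theta/h}\prod_w\chi(u_w)\,du.$$

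We apply stationary phase with parameters ([18, Theorem 7.7.6], [16, Corollary 1.1.8]). For an amplitude supported close enough to a nondegenerate critical point in $\mathbb R^\ell$, it says that the integral is $h^{\ell/2}e^{\mathrm i\Psi/h}$ times a function whose derivatives in the parameters are bounded uniformly in $h$. For small $h$, that function is bounded away from zero if the amplitude is nonzero at the critical point. Consequently, on a fixed neighbourhood of $(0,\mathbf 1)$,

$$t_\theta(x)=j^{-2\ell}h^{\ell/2}\,e^{\mathrm i\Psi(x,\theta)/h}\,b_h(x,\theta), \tag{9}$$

where $|b_h|\ge c$ and the $x$-derivatives of $b_h$ of each order are bounded uniformly in $h$. If $\ell=0$, there is no noise and (9) holds with $b_h=1$.

**Step 4: many almost orthogonal functions.** Let $\mu$ have a smooth density supported close to $x=0$. Since $\Psi_{\theta x}$ is nonsingular, for $\theta,\theta'$ in a small ball about $\mathbf 1$ we have

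$$\big|\nabla_x\big(\Psi(x,\theta)-\Psi(x,\theta')\big)\big|\ge c|\theta-\theta'|.$$

The higher $x$-derivatives of this difference are $O(|\theta-\theta'|)$. Put $\rho=j^{-4\ell}h^\ell$. By (9) and $m+1$ integrations by parts,

$$\|t_\theta\|^2_{L^2(\mu)}\ge c\rho,\qquad |\langle t_\theta,t_{\theta'}\rangle_{L^2(\mu)}|\le C\rho\,\big(h/|\theta-\theta'|\big)^{m+1}.$$

Let $\theta$ range over a lattice of spacing $Rh$ in the ball, where $R$ is a large constant. There are at least $c'h^{-m}$ lattice points. In each row of the Gram matrix, the moduli of the off-diagonal entries sum to at most half the diagonal entry. Hence, for all coefficients $\beta_\theta$,

$$\Big\|\sum_\theta\beta_\theta t_\theta\Big\|_{L^2(\mu)}^2\ge\tfrac12c\rho\sum_\theta|\beta_\theta|^2 .$$

Let $g(z)=\chi_0(z)\sum_\theta\beta_\theta e^{\mathrm i\theta\cdot z/h}$, where $\chi_0$ is smooth, compactly supported and equal to $1$ on $[-1,1]^m$. The Fourier transform of $g$ is a combination of translates of one Schwartz function. Their centres are $R$-separated and have modulus $O(1/h)$. Therefore

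$$\|g\|^2_{H^{\nu+m/2}}\le Ch^{-2\nu-m}\sum_\theta|\beta_\theta|^2.$$

The restriction of $\kappa$ to $\mathbb R^{\mathbf Z}\times\{0\}$ is the Matérn kernel of the same smoothness in dimension $m$. So $g$ extends to some $f\in\mathcal H$ of comparable norm, and $Lf=\sum_\theta\beta_\theta t_\theta$ on the support of $\mu$.

Complexification does not change singular values. By the min–max principle,

$$\lambda_N(\mu)\ge c\,j^{-4\ell}h^{2\nu+m+\ell}\qquad\text{whenever }N\le c'h^{-m}.$$

Neither the model nor $\mu$ depends on $j$. Taking the least admissible $j$ for each $N$ proves the theorem. ∎

### A.3 Proof of Corollary 3.1

Take $d_0$ disjoint directed paths from $\mathbf X$ to $\mathbf B$, and let $\mathbf S$ be their starting points. Then $\ell_{\mathbf S}(d_0)=0$, so $d\ge d_0$. Every system of routes has $m\le\min(|\mathbf X|,|\mathbf B|)$.

A route of cost zero is a directed path, so $\ell_{\mathbf S}(m)\ge m-d_0$. For $m\le d_0$, the ratio $(2\nu+\ell_{\mathbf S}(m))/m$ is at least $2\nu/d_0$. For $m>d_0$, it is at least $(2\nu+m-d_0)/m$, which is a weighted average of $2\nu/d_0$ and $1$. Hence $d\le\max(d_0,2\nu)$. ∎

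### A.4 Proof of Theorem 3.3

**Information gain.** The eigenvalues of $[K(a_i,a_j)]$ are $n\lambda_N(\mu)$, where $\mu$ is the empirical measure of the design. By Theorem 3.1, for every $0<\alpha'<2\nu/d$,

$$\gamma_n\le\tfrac12\sum_N\log\big(1+CnN^{-1-\alpha'}\big)\le C'n^{1/(1+\alpha')}. \tag{10}$$

**Upper bounds.** We follow [5, 6]. Write $t(a)=\langle f,\Phi(a)\rangle$, where $\Phi(a)=\int\kappa(b,\cdot)\,\pi_a(db)$. The base variables are Lipschitz in $x$, and $b\mapsto\kappa(b,\cdot)$ is Hölder. So there is a grid $\mathcal A_n\subset\mathcal A$ of size $n^{O(1)}$ such that every $\Phi(a)$ is within $1/n$ of $\Phi(\mathcal A_n)$.

On any subset of the grid, run $n'\le n$ experiments, each at a point of largest posterior variance. The selected variances sum to at most $C\gamma_n$ [3, Lemmas 5.3–5.4]. Variances only decrease, so the final variance on the subset is at most $C\gamma_n/n'$.

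The posterior mean at $a$ is $\sum_iw_iy_i$, where neither the design nor the weights depend on these outcomes. The posterior variance is

$$\Big\|\Phi(a)-\sum_iw_i\Phi(a_i)\Big\|_{\mathcal H}^2+\sigma^2|w|^2 .$$

The first term bounds the squared bias, and the second is the variance of the noise. By a Gaussian tail bound and a union bound, with probability at least $1-n^{-2}$ the error on the subset is at most

$$\Delta(n')=C\sqrt{(1+\gamma_n)\log n\,/\,n'} .$$

For estimation, use the whole grid and $n'=n$. Truncate the estimates to $[-1,1]$ and extend them from the approximating grid points. For simple regret, recommend the grid point with the largest posterior mean. This gives $\mathrm{Err}_n,\,r_n\le C\Delta(n)$.

For cumulative regret, use batches of sizes $1,2,4,\dots$, each analysed on its own data. After a batch of size $n'$, discard the points whose estimate is more than $2\Delta(n')$ below the best. On the good event the best grid point survives, and every survivor is within $4\Delta(n')+1/n$ of optimal. Summing over batches gives $R_n\le Cn\Delta(n)$. Together with (10), this proves the upper bounds.

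Suppose now that a fitted model in $\mathfrak M$ is used, with $\sup_a\|\hat\Phi(a)-\Phi(a)\|_{\mathcal H}\le n^{-1/2}$. The additional error is at most $n^{-1/2}(1+\sum_i|w_i|)\le n^{-1/2}+|w|$, which is absorbed in $\Delta(n')$.

**Lower bounds.** Take the model and the measure $\mu_0$ of Theorem 3.2 for a pair $(\mathbf S,m)$ attaining $d$. For large $n$, we can choose

$$N=n^{\frac d{2\nu+d}-o(1)}\ge32\qquad\text{with}\qquad\lambda_N(\mu_0)\ge\sigma^2/n.$$

Let $\mathcal E\subset\mathcal H$ be an $N$-dimensional space on which $\|Lf\|_{L^2(\mu_0)}^2\ge\sigma^2\|f\|_{\mathcal H}^2/n$.

Run any learner with $f=0$. Let $\mu_1$ be the average law of its $n$ experiments. Let $\mu_2$ be the law of its recommendation, or $\mu_1$ if it makes none. Take a basis $\phi_1,\dots,\phi_N$ of $L\mathcal E$ that is orthonormal for $(\mu_0+\mu_1+\mu_2)/3$. The function $\sum_i\phi_i^2$ has mean $N$, so it is at least $N$ at some point $a^*$. Define

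$$t=\epsilon\,\frac{\sum_i\phi_i(a^*)\,\phi_i}{\sum_i\phi_i(a^*)^2},\qquad \epsilon^2=\frac{\sigma^2N}{100\,n}.$$

Then $t(a^*)=\epsilon$, and $\int t^2d\mu_i\le3\epsilon^2/N$ for $i=0,1,2$. The case $i=0$ shows that $t=Lf$ for some $f$ with $\|f\|_{\mathcal H}\le1$.

The Kullback–Leibler divergence from the law of the experiment under $0$ to its law under $f$ is

$$\frac n{2\sigma^2}\int t^2\,d\mu_1\le0.015 .$$

By Pinsker's inequality, the two laws are within $1/8$ in total variation. Their values at $a^*$ differ by $\epsilon$, so the two-point bound gives $\mathrm{Err}_n\ge\epsilon/8$.

Under $f=0$, Markov's inequality shows that $t(\hat a)\ge\epsilon/2$ has probability at most $12/N$. Under the alternative, it has probability at most $12/N+1/8\le1/2$. Hence $r_n\ge\epsilon/4$. The same argument for a uniformly chosen round gives $R_n\ge n\epsilon/4$.

Since $\epsilon=n^{-\nu/(2\nu+d)-o(1)}$, these are the claimed bounds. Finally, $\epsilon/8\le\mathrm{Err}_n\le C\Delta(n)$ gives the lower bound on $\gamma_n$. ∎

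### A.5 Proof of Theorem 3.4

**Lower bound.** Apply Theorem 3.2 with $m=d_0$ and $\ell=0$. In that model $\mathbf B$ is a known function of the intervention, so recording it adds no information. The argument of §A.4 applies with $d_0$ in place of $d$.

**Upper bound.** Let $u$ denote all exogenous variables, and put $\Phi_u(a)=\kappa(\mathbf B(a,u),\cdot)$.

Fix $u$ and $\mathbf S$. By Menger's theorem, $\mathbf B$ depends on $x$ only through at most $d_0$ cut variables. This defines a deterministic model on a three-layer graph: $\mathbf S$, then copies of the cut variables, then copies of $\mathbf B$. Its derivative bounds do not depend on $u$. Every route in that graph begins by entering the middle layer, so there are at most $d_0$ disjoint routes.

For a design $\mu$, define

$$\Sigma_u=\int\Phi_u(a)\otimes\Phi_u(a)\,\mu(da),\qquad G_u=(\Sigma_u+I/n)^{-1}.$$

Apply Theorem 3.1 to the three-layer graphs and sum over $\mathbf S$ by Ky Fan's inequality. As in (10), uniformly in $u$ and $\mu$,

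$$\operatorname{tr}(\Sigma_uG_u)\le D_n,\qquad D_n=n^{\frac{d_0}{2\nu+d_0}+o(1)} .$$

Adapting the argument of Kiefer and Wolfowitz [19], choose $\mu$ on $\mathcal A_n$ to maximize $\mathbb E_u\log\det(I+n\Sigma_u)$. The derivative towards each point mass is nonpositive, so

$$\mathbb E_u\langle\Phi_u(a),G_u\Phi_u(a)\rangle\le D_n\qquad\text{for all }a\in\mathcal A_n .$$

Draw $a'\sim\mu$ independently of $u$. Put $b=\mathbf B(a',u)$ and $w_a=\langle G_u\Phi_u(a),\Phi_u(a')\rangle$. Since $G_u\Sigma_uG_u\preceq G_u$, we have $\mathbb E\,w_a^2\le D_n$. Since $\Sigma_uG_u=I-G_u/n$ and $G_u^2\preceq nG_u$,

$$\big|\mathbb E[w_af(b)]-t(a)\big|=\tfrac1n\big|\mathbb E_u\langle G_u\Phi_u(a),f\rangle\big|\le\sqrt{D_n/n}$$

for every $f$ in the unit ball.

Both bounds remain true for $\bar w_a(b)=\mathbb E[w_a\mid b]$. They then involve only $\mu$, the functions $\bar w_a$ and the integrating measures. The learner can therefore select a design and weights that satisfy them.

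Draw $n$ experiments independently from $\mu$. The variables $\bar w_a(b_i)\,y_i$ have variance at most $(1+\sigma^2)D_n$. Split them into $C\log n$ groups and take the median of the group means. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/n$ this estimates every $t(a)$, $a\in\mathcal A_n$, to within

$$C\sqrt{D_n\log n\,/\,n}=n^{-\frac{\nu}{2\nu+d_0}+o(1)} .$$

Truncating and extending from the grid, as in §A.4, completes the proof. ∎
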